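# Krylov Rates Without Linearity: Near-Optimal Global Mixing for Nonlinear Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a bilinear game, Anderson mixing of gradient descent ascent is essentially GMRES, and its speed can be read off from a region of the complex plane. For nonlinear games this picture has been justified only near a solution, apart from a few special regions. We show that it gives the correct global complexity for every convex region, up to a subpolynomial factor. Suppose the Jacobians of an operator $F$ have numerical range in a compact convex set $W\not\ni0$. Let $\mathcal K(W)\log(1/\varepsilon)$ be the worst-case iteration count of GMRES on linear problems of this kind. We give a deterministic method that knows nothing about $W$ and solves $F(w)=0$ from any starting point with $\mathcal K(W)^{1+o(1)}\log(1/\varepsilon)$ evaluations of $F$. The exponent is optimal, and for sectors we obtain the complexity up to an absolute constant. In particular, strongly $n$-cyclically monotone equations have complexity $\Theta(\kappa^{n/(2n-2)}\log(1/\varepsilon))$, which interpolates between extragradient and Nesterov's method.

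## 1 Introduction

He et al. (2022) treat gradient descent ascent (GDA) as a fixed-point iteration and accelerate it by Anderson mixing (AM). On bilinear and quadratic games their method, GDA-AM, reduces to GMRES, whose rate is governed by the spectrum or the numerical range of a matrix. Azizian et al. (2020) use the same geometry to design optimal methods for a given spectral shape. Both analyses write the error as a polynomial in one fixed matrix, so on nonlinear games they give local information only.

This restriction is not just a matter of proof technique. The heavy-ball method, tuned optimally for linear problems, can cycle on a smooth strongly convex function (Lessard et al., 2016). So can AM (Mai and Johansson, 2020). Nesterov's method avoids this by using an objective function, which the vector field of a game does not have. We therefore ask: *can the rates of Krylov methods be attained globally on nonlinear games?* For all rates that come from the numerical range, we show that they can, up to a subpolynomial factor.

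| Numerical range of the Jacobians | Linear problems | Earlier global bound | This paper |
|---|---|---|---|
| Real interval | $\kappa^{1/2}$ | $\kappa^{1/2}$ (Nesterov) | $\kappa^{1/2}$ |
| Half-disc | $\kappa$ | $\kappa$ (extragradient) | $\kappa$ |
| Sector of half-angle $\theta$ | $\kappa^{\pi/(2\pi-2\theta)}$ | $\kappa$ | $\kappa^{\pi/(2\pi-2\theta)}$ |
| Any convex $W$ | $\mathcal K(W)$ | $\kappa$ | $\mathcal K(W)^{1+o(1)}$ |

*Table 1: Order of the number of operator evaluations per digit of accuracy, at high accuracy. Here $\kappa$ is the condition number. The third column lists the best general bounds known to us.*

**Our contributions:** We first prove an integral inequality for nonlinear maps whose Jacobians have numerical range in a sector. It takes the place of the objective function. From it we derive explicit mixing weights that give the optimal global rate for every sector.

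We then nest this scheme to handle an arbitrary convex set. The resulting method has no parameters and stores $\kappa^{o(1)}$ vectors. A lower bound for all deterministic methods matches it up to a subpolynomial factor.

Finally, we apply these results to cyclically monotone operators, to minimax problems with strong nonlinear coupling, and to nonconvex perturbations of bilinear games.

## 2 Preliminaries and background

### 2.1 Minimax optimization

The stationary points of $\min_x\max_y f(x,y)$ are the zeros of
$$F(w)=(\nabla_xf(x,y),\,-\nabla_yf(x,y)),\qquad w=(x,y).$$
We allow any operator $F:\mathbb R^d\to\mathbb R^d$, so games with many players are included. The numerical range of a real matrix $J$ is $\operatorname{Num}(J)=\{v^*Jv: v\in\mathbb C^d,\ |v|=1\}$.

**Definition 1.** Let $W\subset\mathbb C$ be closed, convex and symmetric about the real axis. We write $F\in\mathcal F(W)$ if $F$ is Lipschitz and $\operatorname{Num}(F'(w))\subset W$ for almost every $w$.

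Let $W$ be compact with $0\notin W$. Replacing $F$ by $-F$ if necessary, we have
$$\mu=\min\operatorname{Re}W>0,\qquad L=\max_{\xi\in W}|\xi|,\qquad \kappa=L/\mu .$$
Note that $\mu\in W$. Every $F\in\mathcal F(W)$ is $\mu$-strongly monotone and $2L$-Lipschitz, so it has a unique zero $w^*$. We count evaluations of $F$, in exact arithmetic. The letters $C,c$ denote positive absolute constants.

### 2.2 Fixed-point iteration and Anderson mixing

GDA iterates the map $w\mapsto w-\eta F(w)$. AM interleaves such steps with affine combinations of past iterates, and chooses the weights by least squares. We keep the affine combinations but compute the weights from a conformal map.

### 2.3 GMRES and the numerical range

Let $g_W$ be the Green's function of $\mathbb C\setminus W$ with pole at infinity, extended by zero on $W$. Define
$$\mathcal K(W)=1+1/g_W(0),$$
with $\mathcal K(W)=1$ if $W$ is a point. For affine $F$, full-memory AM is essentially GMRES (Walker and Ni, 2011). If also $F\in\mathcal F(W)$, then $k$ steps of GMRES multiply the residual norm by at most $3e^{-kg_W(0)}$ (Beckermann, 2005). This is our benchmark.

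For $0\le\theta\le\pi/2$ let $\Sigma_\theta$ be the closed sector $|\arg\xi|\le\theta$, and put
$$\alpha(\theta)=\frac{\pi}{2(\pi-\theta)}\in[\tfrac12,1].$$
This function is increasing and $(2/\pi)$-Lipschitz, and $\alpha(\theta)\le\frac12+\frac\theta\pi$. Seen from the point $\mu-t$, where $t>0$, the set $W$ has half-angle
$$\theta_W(t)=\max_{\xi\in W}|\arg(\xi-\mu+t)|,$$
which is nonincreasing in $t$. We will also use
$$I(W)=\exp\int_\mu^L\alpha(\theta_W(t))\,\frac{dt}t,\qquad E(\kappa)=\exp\sqrt{\log(\kappa+16)\log\log(\kappa+16)} .$$
Thus $\sqrt\kappa\le I(W)\le\kappa$ and $E(\kappa)=\kappa^{o(1)}$.

## 3 Conformal mixing

### 3.1 One level

Suppose $F\in\mathcal F(t+\Sigma_\theta)$ with $t>0$, and fix an inverse step size $\lambda\ge2t$. Let $a=1/\alpha(\theta)\in[1,2]$ and $\delta=2^{-21}$. Define
$$s(\zeta)=\frac{15(1-\zeta)}{16-14\zeta},\qquad\Gamma(\zeta)=r\,s(\rho^2\zeta)^a ,$$
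where $r>0$ and $\rho\in(0,1)$ are determined by $\Gamma(0)=\lambda+t$ and $\Gamma(1)=t$. The mixing weights $\beta_j$ are given by
$$\Gamma(\zeta)-t=\lambda\Big(1-\sum_{j\ge1}\beta_j\zeta^j\Big).\tag{1}$$
They are real and sum to one.

> **Algorithm 1:** $\mathrm{Mix}(F,w_{\rm in},t,\theta,\lambda,\varepsilon)$
>
> Set $T=\lceil30(\lambda/t)^{\alpha(\theta)}\log(2^{27}(\lambda/t)^3/\varepsilon)\rceil$. For $k=0,\dots,T$:
>
> 1. Mix: $v_k=w_{\rm in}+\sum_{j=1}^k\beta_j(w_{k-j}-w_{\rm in})$.
> 2. Take one of the following steps.
>    - *Extragradient*, allowed if $\lambda\ge2^{22}\operatorname{Lip}(F)$: set $z_k=v_k-F(v_k)/\lambda$ and $w_k=v_k-F(z_k)/\lambda$.
>    - *Proximal:* find $w_k$ with $|w_k-z_k|\le\delta(t/\lambda)|v_k-z_k|$, where $z_k$ is the zero of $F+\lambda(\cdot-v_k)$.
>
> Return $w_T$.

### 3.2 Nested levels

A convex set looks narrower from farther away. We therefore use a different sector at each scale.

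> **Algorithm 2:** Nested mixing
>
> The parameters are $t_0$, a ratio $Z\ge2$ and angles $\theta_0,\dots,\theta_{K-1}$. Put $t_i=t_0Z^i$ and $\lambda_i=2(t_{i+1}-t_i)$.
>
> - Level $i$ runs Algorithm 1 with $(t_i,\theta_i,\lambda_i)$. Level $0$ is applied to $F$.
> - If $i<K-1$, each step is proximal. It is computed by level $i+1$, started at $v_k$ with accuracy $\delta t_i/\lambda_i$.
> - Level $K-1$ takes extragradient steps.

Appendix B selects the parameters by a search that monitors $|F|$. We call the result *adaptive conformal mixing*.

## 4 Convergence results

### 4.1 Sectors

**Theorem 4.1 (Global convergence on a sector).** Let $F\in\mathcal F(t+\Sigma_\theta)$ and $0<\varepsilon<1$. For every $w_{\rm in}$, the iterates of Algorithm 1 satisfy
$$|w_k-w^*|\le2^{27}\Big(\frac\lambda t\Big)^3\exp\Big(-\frac k{30}\Big(\frac t\lambda\Big)^{\alpha(\theta)}\Big)|w_{\rm in}-w^*| .$$
In particular $|w_T-w^*|\le\varepsilon|w_{\rm in}-w^*|$. If $F$ is $\Lambda$-Lipschitz, the extragradient version with $\lambda=2^{22}\Lambda$ uses at most $C(\Lambda/t)^{\alpha(\theta)}\log\frac{2\Lambda}{t\varepsilon}$ evaluations.

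### 4.2 Arbitrary convex sets

**Theorem 4.2 (Global convergence at the GMRES rate).** Let $W$ be compact, convex and symmetric with $0\notin W$. Let $F\in\mathcal F(W)$ and $0<\varepsilon<1$. Given only $\varepsilon$, an arbitrary $w_{\rm in}$ and an oracle for $F$, adaptive conformal mixing finds $w$ with $|F(w)|\le\varepsilon|F(w_{\rm in})|$ using at most
$$I(W)\,E(\kappa)^{C}\log(2/\varepsilon)$$
evaluations and $E(\kappa)^C$ stored vectors. Moreover,
$$\sqrt\kappa\le I(W)\le E(\kappa)^{C}\,\mathcal K(W).$$
Hence the number of evaluations is at most $\mathcal K(W)^{1+o(1)}\log(2/\varepsilon)$ as $\mathcal K(W)\to\infty$, uniformly in $W$ and in the dimension.

### 4.3 Optimality

**Theorem 4.3 (Lower bound).** Let $W$ be as in Theorem 4.2 and not a point. For every deterministic method that makes $T$ evaluations, there is an affine $F\in\mathcal F(W)$, in a sufficiently large dimension, with $w^*\ne w_{\rm in}$ and
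$$|w_{\rm out}-w^*|\ge\tfrac12e^{-Tg_W(0)}|w_{\rm in}-w^*| .$$
If the method stays in $w_{\rm in}$ plus the span of the observed values of $F$, then $F$ can be taken to come from a quadratic minimax problem.

The last sentence covers simultaneous GDA-AM with any table size. Theorem 4.3 follows classical lines; the new results are the upper bounds.

### 4.4 Discussion of the rates

**1:** The upper bounds are global and nonasymptotic. They need no continuity of the Jacobian, and Jacobians at different points need not commute or be normal.

**2:** The exponent of the complexity on $\mathcal F(W)$ is already attained by its affine members. In this sense nonlinearity costs nothing.

**3:** The theorems concern our weights, not the least-squares weights of GDA-AM. Optimality refers to methods that use $F$ as a black box. A method that exploits the splitting $w=(x,y)$ can be faster on some games.

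## 5 Examples

### 5.1 Between monotone operators and gradients

An operator $H$ is *$n$-cyclically monotone* if $\sum_{k=1}^n\langle H(w_k),w_k-w_{k+1}\rangle\ge0$ whenever $w_{n+1}=w_1$. The case $n=2$ is monotonicity. Requiring the inequality for all $n$ characterizes gradients of convex functions.

**Corollary 5.1.** Let $n\ge2$, $\Lambda\ge4\mu$ and $\varepsilon\le\mu/\Lambda$. Consider the $\Lambda$-Lipschitz operators $F$ for which $F-\mu\,\mathrm{Id}$ is $n$-cyclically monotone. The dimension-free deterministic complexity of reducing the distance to $w^*$ by the factor $\varepsilon$ is
$$\Theta\big((\Lambda/\mu)^{n/(2n-2)}\log(1/\varepsilon)\big),$$
with constants independent of $n$.

Thus a single three-point inequality lowers the exponent from $1$ to $3/4$.

### 5.2 Coupling dominated by curvature

**Corollary 5.2.** Let $f\in C^2$, and suppose $\nabla^2_{xx}f$ and $-\nabla^2_{yy}f$ have eigenvalues in $[\mu,\Lambda]$. Suppose that for some $\ell\in[\mu,\Lambda]$,
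$$\nabla^2_{xy}f\,\nabla^2_{yx}f\preceq\ell\,\nabla^2_{xx}f+\ell^2\,\mathrm{Id}.$$
Then $\frac{\sqrt{\Lambda\ell}}\mu E(\Lambda/\mu)^C\log(2/\varepsilon)$ gradient evaluations reduce $|\nabla f|$ by the factor $\varepsilon$.

Wang and Li (2020) obtain the order $\sqrt{\Lambda\ell}/\mu$ under the stronger assumption $\|\nabla^2_{xy}f\|\le\ell$. Here the coupling may be as large as $\sqrt{\Lambda\ell}$. For $\ell=\mu$, their bound on this class has exponent $3/4$ in $\Lambda/\mu$, and ours has exponent $1/2$.

### 5.3 Bilinear games and nonconvex perturbations

He et al. (2022) observe that the numerical range of a bilinear game contains zero. A proximal shift removes this obstacle.

**Corollary 5.3.** Let $F\in\mathcal F(W)$ with $W$ compact, and let $F(w^*)=0$. Suppose that, for a known $\sigma>0$, we have $\operatorname{Re}W\ge-\sigma/8$ and $|F(w)|\ge\sigma|w-w^*|$ for all $w$. Then $C\,\mathcal K(W+\sigma/4)^{1+o(1)}$ evaluations halve the distance to $w^*$.

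For example, take $f=x^\top Ay+h(x,y)$ with $A$ invertible and $\|\nabla^2h\|\le\sigma_{\min}(A)/9$. This game need not be convex-concave. With $\sigma=\frac89\sigma_{\min}(A)$, the cost is at most $C(\|A\|/\sigma_{\min}(A))^{1+o(1)}$, which has the same exponent as GDA-AM in the bilinear case.

## 6 Conclusion

The numerical range determines the exponent of the global complexity of nonlinear strongly monotone equations, as it does for linear ones. Whether the factor $E(\kappa)^C$ can be removed for every convex set remains open. Our constants are large and unoptimized, and we make no claim about practical performance.

## Appendix A. Related work

Designing linear iterations from conformal maps is classical (Niethammer and Varga, 1983; Eiermann, 1993). The closest work on games is Azizian et al. (2020), whose accelerated rates are local for nonlinear problems. Shugart and Altschuler (2025) use Green's functions to compute sharp rates for quadratic games. Bollapragada et al. (2018) and Lerman and Zhang (2026) relate extrapolation methods to the numerical range of a linear iteration. Nonlinear analyses of AM give local convergence (Toth and Kelley, 2015) or global convergence with safeguards (Bian and Li, 2026).

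Global rates of Krylov order were known for intervals (Nesterov, 1983), for half-discs (Korpelevich, 1976; Tseng, 1995), and for rectangles in the minimax setting (Wang and Li, 2020). The preprint arXiv:2612.50851 shows that nonlinear coupling can cost more than the bilinear theory suggests. It concerns methods that exploit the block structure, so it is consistent with our results.

Several of our tools are borrowed. Sector conditions on nonlinear maps go back to the angle-bounded operators of Brezis and Browder (1975). Noncausal multipliers and their factorization are due to Zames and Falb (1968), and Lessard et al. (2016) brought such inequalities into optimization. The homotopy in Proposition C.5 follows Megretski and Rantzer (1997). Relative-error steps follow Solodov and Svaiter (1999), and the nesting resembles Lin et al. (2015). The new ingredient is a multiplier that is valid for non-gradient maps and has exactly the phase required by the linear theory.

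## Appendix B. Implementation details

Adaptive conformal mixing repeats the following procedure, which halves $|F|$ at the current point $w$. If $F(w)=0$, it stops.

First compute $\ell_0=|F(w-F(w))-F(w)|/|F(w)|$, which lies in $[\mu,2L]$. A *configuration* consists of:

- a power of two $\hat\kappa\ge1$, which fixes $Z=\max\{2^{24},E(\hat\kappa)\}$ and the least $K$ with $Z^K\ge2^{26}\hat\kappa$;
- a value $t_0=2^{-j}\ell_0$ with $1\le j\le\log_2\hat\kappa+3$;
- angles $\pi/2\ge\theta_0\ge\dots\ge\theta_{K-1}\ge0$ that are multiples of $\pi/(2K)$.

For $B=2,4,8,\dots$, go through all configurations with $\hat\kappa\le B^2$. For each one, run Algorithm 2 from $w$ with accuracy $1/(4\hat\kappa)$, and abandon the run if it exceeds $B$ evaluations. Return the first output whose residual is at most $|F(w)|/2$.

The sign normalization of Section 2.1 can be read from $\langle F(w)-F(w-F(w)),F(w)\rangle$.

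## Appendix C. Theoretical results

### C.1 Replacing the objective function

Proofs of acceleration use the fact that a gradient field has zero circulation along closed curves. Our fields do have circulation. We span the trajectory by a harmonic surface and apply Stokes' theorem. The sector condition then bounds the circulation by an energy on the surface, and this energy is itself a boundary term.

Until Section C.4, let $H\in\mathcal F(\Sigma_\theta)$ with $H(0)=0$. Such a map is monotone. Put $\varphi=\pi/2-\theta$, so that $a=1+2\varphi/\pi$. Let $M$ be the Fourier multiplier on the real line with symbol
$$M(\xi)=|\xi|\cos\varphi+i\xi\sin\varphi .$$

**Lemma C.1.** If $u,u'\in L^2(\mathbb R;\mathbb R^d)$, then $\int\langle H(u),Mu\rangle\ge0$.

*Proof.* Since $\Sigma_\theta$ is convex, we may mollify $H$ and subtract its value at $0$. By dominated convergence we may therefore assume that $H$ is smooth. By density we may also assume $\hat u\in C_c^\infty(\mathbb R\setminus\{0\})$.

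The harmonic extension $U(x,y)$ of $u$ to $y>0$ then decays rapidly. On the boundary, $Mu=-U_y\cos\varphi+U_x\sin\varphi$. With $J=H'(U)$, the formulas of Green and Stokes give
$$\int\langle H(u),-U_y\rangle\,dx=\iint\big(\langle JU_x,U_x\rangle+\langle JU_y,U_y\rangle\big),$$
$$\int\langle H(u),U_x\rangle\,dx=\iint\big(\langle JU_x,U_y\rangle-\langle JU_y,U_x\rangle\big).$$
For $v=U_x+iU_y$, the two integrands on the right are $\operatorname{Re}(v^*Jv)$ and $-\operatorname{Im}(v^*Jv)$. Hence
$$\int\langle H(u),Mu\rangle=\iint\operatorname{Re}\big(e^{i\varphi}v^*Jv\big),$$
which is nonnegative because $v^*Jv\in\Sigma_\theta$. ∎

### C.2 A discrete multiplier

Identify a sequence $z$ with $\sum_kz_k\zeta^k$. Functions of $\zeta$ act on sequences by multiplication. Put $Y=M/(1+M)$, and for $\zeta=e^{-i\omega}$ define
$$m(\zeta)=\sum_{n\in\mathbb Z}\nu_nY(\omega+2\pi n),\qquad \nu_n=\frac{4\sin^2(\omega/2)}{(\omega+2\pi n)^2}.$$
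The weights $\nu_n$ sum to one. The function $m$ is Lipschitz on the circle, and $m(\bar\zeta)=\overline{m(\zeta)}$.

**Lemma C.2.** For $z\in\ell^2(\mathbb Z;\mathbb R^d)$ we have $\sum_k\langle H(z_k),(mz)_k\rangle\ge0$.

*Proof.* Let $X(x)=z_{\lfloor x\rfloor}$ and $u=(1+M)^{-1}X$. Then $u,u'\in L^2$ and $X-u=Mu=YX$. Monotonicity and Lemma C.1 give
$$\int\langle H(X),YX\rangle=\int\langle H(X)-H(u),X-u\rangle+\int\langle H(u),Mu\rangle\ge0 .$$
Both $X$ and $H(X)$ are step functions. By Parseval's identity, the left side equals the stated sum. ∎

Let $P$ denote the Poisson integral on the unit disc. Since
$$\frac1{s(\zeta)}=1+\frac{1+\zeta}{15(1-\zeta)},\tag{2}$$
we have $\operatorname{Re}s>0$ and $|s|<1$ in the open disc.

**Lemma C.3.** On the circle, $\operatorname{Re}m\ge0$ and $|s|/64\le|m|\le1$. In the open disc, the function $N=\exp P[\log m]$ satisfies
$$|N|\le1,\qquad\operatorname{Re}(N/s^a)\ge2^{-12}.$$

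*Proof.* By symmetry it suffices to consider boundary points $\zeta=e^{-i\omega}$ with $0<\omega<\pi$. Define $\Delta\in(0,\pi/2)$ by $\tan\Delta=15\tan(\omega/2)$. By (2), $\arg s=\pi/2-\Delta$ and $|s|=\sin\Delta$.

*Location of $m$.* Since $\operatorname{Re}(1/Y)\ge1$, the values of $Y$ lie in the disc with diameter $[0,1]$. So does their average $m$, and therefore $\cos(\arg m)\ge|m|$. With $\xi_n=\omega+2\pi n$,
$$\operatorname{Im}m=4\sin^2(\omega/2)\sin\varphi\sum_n\frac1{\xi_n|1+M(\xi_n)|^2}.$$
In the order $n=0,-1,1,-2,\dots$ the terms alternate in sign and decrease in modulus. Thus $0\le\arg m\le\pi/2$.

*Modulus.* We have $1-\nu_0\le\omega^2/12$ and $|Y(\omega)-M(\omega)|\le\omega^2$. Hence $|m-\omega e^{i\varphi}|\le\frac{13}{12}\omega^2$. For $\omega\le1/4$ this gives
$$|\arg m-\varphi|\le2\omega,\qquad|m|\ge\omega/2\ge|s|/16 .\tag{3}$$
For $\omega\ge1/4$ we have $|m|\ge\operatorname{Re}m\ge\nu_0|Y(\omega)|^2\ge\frac4{25\pi^2}>\frac1{64}$. So $|m|\ge|s|/64$ in both cases.

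*Phase.* Let
$$\psi=a\arg s-\arg m=\frac\pi2+(\varphi-\arg m)-a\Delta .$$
We claim that $\varphi-\arg m\le\frac34a\Delta$. If $\Delta\ge\pi/3$, this follows from $\varphi\le a\pi/4$. If $\Delta<\pi/3$, then $\omega<1/4$ and $\Delta\ge\frac12\tan\Delta\ge\frac{15}4\omega$, so it follows from (3).

Consequently $\psi\le\pi/2-\Delta/4$. If $\psi\ge0$, then $\cos\psi\ge\sin(\Delta/4)\ge|s|/4$. If $\psi<0$, then $|\psi|\le\arg m$ and $\cos\psi\ge|m|$. In both cases $|\psi|\le\pi/2$ and $\cos\psi\ge|s|/64$.

*Interior.* The argument of $s^a/N$ is $P[\psi]$. The cosine is concave on $[-\pi/2,\pi/2]$ and $|s|$ is subharmonic, so
$$\cos P[\psi]\ge P[\cos\psi]\ge|s|/64 .$$
Since $\log|s|$ is subharmonic, we also have $|s|/64\le|N|\le1$. Therefore $\operatorname{Re}(N/s^a)\ge2^{-12}|s|^{2-a}\ge2^{-12}$. ∎

### C.3 Exponential weights and stability

For a sequence supported on $k\ge0$, and for $T\le\infty$, put
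$$\|z\|_T^2=\sum_{k=0}^T\rho^{-2k}|z_k|^2,\qquad\tilde z(\zeta)=\sum_k\rho^{-k}z_k\zeta^k .$$
A function $A$ analytic near the disc $|\zeta|\le1/\rho$ acts causally: $(Az)_k$ depends only on $z_0,\dots,z_k$. Its operator norm for each $\|\cdot\|_T$ is at most its maximum modulus on that disc.

By (2), $|s(\zeta)|\ge s(\rho)\ge s(\rho^2)/2$ for $|\zeta|\le\rho$. Hence
$$\|\Gamma^{-1}z\|_T\le(4/t)\|z\|_T .\tag{4}$$

**Lemma C.4.** If $\|z\|_\infty<\infty$ and $q_k=H(z_k)$, then
$$\operatorname{Re}\int_{|\zeta|=1}\tilde q(\zeta)^*\,N(\rho\zeta)\,\tilde z(\zeta)\,|d\zeta|\ge0 .$$

*Proof.* Fix $\eta>0$. By monotonicity, Lemma C.2 also holds for $m+\eta$. The function $\log(m+\eta)=\sum_jl_j\zeta^j$ is Lipschitz, so its coefficients are absolutely summable. They are also real. Define
$$A=\exp\sum_{j\le0}l_j\zeta^j,\qquad D=\exp\sum_{j>0}l_j\zeta^{-j}.$$
Then $m+\eta=\bar DA$ on the circle. The operators $A$, $A^{-1}$ and $D$ are bounded on $\ell^2(\mathbb Z)$, and their output at time $k$ depends only on inputs at times $\ge k$.

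For $n\in\mathbb Z$, let $z'=A^{-1}(\mathbf 1_{k\ge n}Az)$. Then $z'_k=z_k$ for $k\ge n$. Applying Lemma C.2 for $m+\eta$ to $z'$ gives
$$\sum_{k\ge n}\langle(Dq)_k,(Az)_k\rangle\ge0 .$$
Multiply by $(1-\rho^2)\rho^{-2n}$ and sum over $n\in\mathbb Z$ to obtain
$$\sum_k\rho^{-2k}\langle(Dq)_k,(Az)_k\rangle\ge0 .$$
The sums converge absolutely, because the weighted sequences have the square-integrable transforms $D(\zeta/\rho)\tilde q$ and $A(\zeta/\rho)\tilde z$. On the circle,
$$\overline{D(\zeta/\rho)}A(\zeta/\rho)=\exp\sum_jl_j\rho^{|j|}\zeta^j=\exp P[\log(m+\eta)](\rho\zeta).$$
As $\eta\to0$ this converges uniformly to $N(\rho\zeta)$, since $\log|m|$ is integrable by Lemma C.3. Parseval's identity finishes the proof. ∎

**Proposition C.5.** Let $(z_k)_{k\ge0}$ be any sequence, and put $q_k=H(z_k)$ and $h=z+\Gamma^{-1}q$. Then for every finite $T$,
$$\|q\|_T\le2^{12}r\,\|h\|_T .$$

*Proof.* Suppose first that $\|z\|_\infty<\infty$. Substitute $\tilde z=\tilde h-\tilde q/(r\,s(\rho\zeta)^a)$ into Lemma C.4. Lemma C.3 then gives
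$$2^{-12}r^{-1}\|q\|_\infty^2\le\|q\|_\infty\|h\|_\infty .$$
This is the desired bound with $T=\infty$. By (4) it implies $\|z\|_\infty\le C_1\|h\|_\infty$, where $C_1=1+2^{14}r/t$. The same bounds hold with $H$ replaced by $\tau H$, for $\tau\in[0,1]$.

For each $h$ and $\tau$, the equation $z+\tau\Gamma^{-1}H(z)=h$ has a unique solution, and the solution depends causally on $h$. Indeed, $z_k$ is found by inverting the continuous strongly monotone map $\mathrm{Id}+\tau H/\Gamma(0)$.

Call $\tau$ *good* if $\|h\|_\infty<\infty$ always implies $\|z\|_\infty<\infty$. For good $\tau$, truncating $h$ after time $T$ shows that the bounds above hold for every $\|\cdot\|_T$ and every sequence. So it remains to prove that $1$ is good.

Clearly $0$ is good. Let $\tau$ be good, and let $z$ solve the equation with parameter $\tau'$. Then $z$ also solves the equation with parameter $\tau$ and input $h-(\tau'-\tau)\Gamma^{-1}H(z)$. Hence
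$$\|z\|_T\le C_1\|h\|_T+C_1|\tau'-\tau|\,\frac4t\operatorname{Lip}(H)\,\|z\|_T .$$
If $|\tau'-\tau|$ is below a threshold independent of $\tau$ and $T$, the last term can be absorbed on the left, and $\tau'$ is good. Finitely many such steps reach $1$. ∎

### C.4 Proof of Theorem 4.1

We have $r=(16/15)^a(\lambda+t)\le2\lambda$ and $(t/r)^{\alpha(\theta)}=s(\rho^2)\le15(1-\rho)$. Therefore
$$1-\rho\ge\frac1{30}\Big(\frac t\lambda\Big)^{\alpha(\theta)}\ge\frac t{30\lambda}.\tag{5}$$
Translate so that $w^*=0$, and let $H=F-t\,\mathrm{Id}$. Define errors $e_k,e_k'$ by
$$z_k=w_k+e_k,\qquad\lambda(v_k-w_k)=F(z_k)+e'_k .$$
Both kinds of step satisfy
$$\lambda|e_k|\le\delta|F(z_k)|,\qquad|e_k'|\le\delta(t/\lambda)|F(z_k)| .\tag{6}$$
For a proximal step, this follows from $F(z_k)=\lambda(v_k-z_k)$ and $e_k'=\lambda e_k$. For an extragradient step, $e'_k=0$ and
$$\lambda|e_k|=|F(z_k)-F(v_k)|\le\tfrac\delta2|F(v_k)| .$$
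This inequality also implies $|F(v_k)|\le2|F(z_k)|$, which proves (6).

Let $p_k=\lambda w_{\rm in}\sum_{j>k}\beta_j$. By (1), the iteration reads $(\Gamma-t)w+F(z)=p-e'$. Substituting $w=z-e$ and $F(z)=q+tz$, where $q=H(z)$, we get
$$h:=z+\Gamma^{-1}q=\Gamma^{-1}(p-e')+(1-t\Gamma^{-1})e .$$
Write $\|\cdot\|$ for $\|\cdot\|_T$. Proposition C.5 and (4) give
$$\|F(z)\|\le\|q\|+t\|z\|\le5\|q\|+t\|h\|\le2^{16}\lambda\|h\| .\tag{7}$$
Using (4), (6) and (7),
$$\|h\|\le\frac4t\|p\|+\frac{9\delta}\lambda\|F(z)\|\le\frac4t\|p\|+\frac12\|h\| .$$
The sequence $p$ has generating function $w_{\rm in}(\Gamma(\zeta)-t)/(1-\zeta)$. Bounding it on $|\zeta|=1/\rho$ and using (5), we find
$$\|p\|\le\frac{3\lambda}{1-\rho}|w_{\rm in}|\le\frac{90\lambda^2}t|w_{\rm in}| .$$
So $\|h\|\le720(\lambda/t)^2|w_{\rm in}|$. By (6) and (7),
$$\|w\|\le\|z\|+\|e\|\le2^{17}(\lambda/t)\|h\|\le2^{27}(\lambda/t)^3|w_{\rm in}| .$$
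Since $|w_k|\le\rho^k\|w\|$, the theorem follows from (5). ∎

### C.5 Proof of Theorem 4.2

*Step 1: one configuration succeeds.* Choose the configuration with $\hat\kappa\in[\kappa,2\kappa]$, with $t_0\in[\mu/4,\mu/2]$, and with $\theta_i$ equal to $\theta_W(t_i)$ rounded up to a multiple of $\pi/(2K)$.

Each operator $F_i$ passed to level $i$ equals $F+2(t_i-t_0)\mathrm{Id}$ plus a constant. Its Jacobians have numerical range in
$$t_i+(W-\mu+t_i)+(\mu-2t_0)\subset t_i+\Sigma_{\theta_i}.$$
Since $t_K\ge2^{24}L$ and $Z\ge2^{24}$, at the last level
$$\operatorname{Lip}(F_{K-1})\le2L+2t_{K-1}\le2^{-22}t_K\le2^{-22}\lambda_{K-1}.$$
So extragradient steps are allowed there. By Theorem 4.1 and downward induction, every level attains the accuracy requested of it. Level $0$ multiplies the distance to $w^*$ by at most $1/(4\hat\kappa)$. Because $\mu|w-w^*|\le|F(w)|\le2L|w-w^*|$, it halves the residual.

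*Step 2: its cost.* A call to level $i\ge1$ takes at most $CZ^{\alpha(\theta_i)}\log Z$ steps. Level $0$ has an extra factor $\log(2\kappa)$. Rounding increases each exponent by at most $1/K$. Since $\theta_W$ is nonincreasing, $t_0\ge\mu/4$ and $t_{K-1}\le2^{26}L$,
$$\prod_{i<K}Z^{\alpha(\theta_i)}\le Z^2\exp\int_{t_0}^{t_{K-1}}\alpha(\theta_W(t))\frac{dt}t\le CZ^2I(W).$$
By the choice of $Z$ and $K$, both $Z$ and $(C\log Z)^K$ are at most $E(\kappa)^{O(1)}$. The cost is therefore at most $B_*=I(W)E(\kappa)^C$. As $I(W)\ge\sqrt\kappa$, we may assume $B_*^2\ge2\kappa$.

*Step 3: the search.* The search ends in a round with $B\le2B_*$. There are at most $\binom{2K}K\le4^K$ angle sequences of length $K$. Hence a round contains at most $E(B^2)^{O(1)}$ configurations. Since $\log B_*=O(\log(\kappa+16))$, this number is $E(\kappa)^{O(1)}$. One halving thus costs $I(W)E(\kappa)^{O(1)}$ evaluations.

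Only one call per level is active at a time, and it stores $O(Z\log(Z\hat\kappa))$ vectors. This gives the memory bound.

*Step 4: comparison with the Green's function.* We may assume $\kappa\ge2$. Let $V=W-\mu$ and $R_*=\max_{\xi\in V}|\xi|$, so that $R_*\ge L-\mu\ge\mu$. For $0<R\le R_*$ define
$$\vartheta(R)=\max\{|\arg\xi|:\xi\in V,\ |\xi|\ge R\},$$
$$S_R=\{0<|\xi|<R,\ |\arg\xi|>\vartheta(R)\},\qquad G(R)=\sup_{S_R}g_V .$$
The sectors $S_R$ increase with $R$. Their straight sides lie in $V$, because $V$ is convex, symmetric and contains $0$. Also $V$ contains a segment of length $R_*$ starting at $0$. Comparison with the Green's function of that segment gives $G(R)\le C$.

The function $g_V$ is continuous, subharmonic and zero on $V$. The map $\xi\mapsto(-\xi/R')^{\alpha(\vartheta(R'))}$ takes $S_{R'}$ onto a unit half-disc. There, the harmonic measure of the arc at a point of modulus $x$ is at most $\frac4\pi\arctan x\le2x$. By the maximum principle,
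$$G(R)\le2(R/R')^{\alpha(\vartheta(R'))}G(R')\qquad(R\le R'\le R_*).\tag{8}$$
Put $Q=E(\kappa)$ and $R_i=\mu Q^i$. Let $n$ be the last index with $R_n\le R_*$. Iterating (8),
$$g_W(0)=g_V(-\mu)\le G(R_0)\le C\,2^n\prod_{i=1}^nQ^{-\alpha(\vartheta(R_i))}.$$
Now let $t\ge R_{i+1}$ and $\xi\in V$. If $|\xi|\ge R_i$, then $|\arg(\xi+t)|\le\vartheta(R_i)$. Otherwise $|\arg(\xi+t)|\le1/Q$. Hence $\alpha(\theta_W(t))\le\alpha(\vartheta(R_i))+1/Q$. Since $L\le R_{n+2}$ and $Q^{1/Q}\le2$,
$$I(W)\le Q^2\prod_{i=1}^nQ^{\alpha(\vartheta(R_i))+1/Q}\le\frac{CQ^24^n}{g_W(0)}\le E(\kappa)^{O(1)}\,\mathcal K(W).\qquad∎$$

### C.6 Proof of Theorem 4.3

Take $w_{\rm in}=0$ and put $\gamma=e^{-g_W(0)}$. Let
$$\Psi(\zeta)=c_{-1}\zeta+\sum_{j\ge0}c_j\zeta^{-j}$$
map $|\zeta|>1$ conformally onto $\mathbb C\setminus W$. By symmetry we can take the $c_j$ real and $\Psi(1/\gamma)=0$. On sequences indexed by $k\ge0$, with $x_{-1}=0$, define
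$$(Jx)_k=c_{-1}x_{k-1}+\sum_{j\ge0}c_jx_{k+j}.$$
This is a Toeplitz operator whose symbol takes values in $W$. Its quadratic form at a unit vector is an average of the symbol. So $J$ and all its finite sections $J_n$ have numerical range in $W$.

For $x^*_k=\gamma^k$ and $k\ge1$ we have $(Jx^*)_k=\gamma^k\Psi(1/\gamma)=0$. Thus $b=Jx^*$ is supported on coordinate $0$. Since $J$ is bounded and coercive, $x^{(n)}=J_n^{-1}b$ converges to $x^*$ by Céa's lemma. Fix $n$ so large that the coordinates $k\ge T$ of $x^{(n)}$ have norm at least $\frac12\gamma^T|x^{(n)}|$.

We use a resisting oracle, as in Nemirovsky (1992). In dimension $n+T+1$, let $U$ have orthonormal columns $u_0,\dots,u_{n-1}$, and set
$$F(w)=U(J_nU^\top w-b)+\mu(\mathrm{Id}-UU^\top)w .$$
Then $F\in\mathcal F(W)$ and $w^*=Ux^{(n)}$. Number the queries $0,\dots,T-1$. When query $k$ arrives, choose $u_k$ orthogonal to the earlier columns and to all queries so far. Choose the remaining columns orthogonal also to the output.

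The matrix $J_n$ extends the support of a vector by at most one coordinate to the right. So the answer to query $k$ depends only on $u_0,\dots,u_k$, and the construction is consistent. The output is orthogonal to $u_k$ for all $k\ge T$, which proves the bound.

For span methods no rotation is needed, and we take $F(w)=J_nw-b$. Let $\Pi$ be the matrix that reverses the order of the coordinates. Then $\Pi J_n$ is a Hankel matrix, hence symmetric, and $\Pi F=\nabla f$ for a quadratic $f$. In an orthonormal eigenbasis $\Pi=\operatorname{diag}(\mathrm{Id},-\mathrm{Id})$, so $F=(\nabla_xf,-\nabla_yf)$. ∎

### C.7 Proofs of the corollaries

*Corollary 5.1.* A real matrix is $n$-cyclically monotone if and only if its numerical range lies in $\Sigma_{\pi/n}$ (Asplund, 1970). Applying the defining inequality to small cycles shows that $F'(w)-\mu\,\mathrm{Id}$ is $n$-cyclically monotone wherever it exists. So $F\in\mathcal F(\mu+\Sigma_{\pi/n})$. Theorem 4.1 gives the upper bound, because $\alpha(\pi/n)=n/(2n-2)$.

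For the lower bound take $W=\mu+\{\xi\in\Sigma_{\pi/n}:|\xi|\le\Lambda/4\}$. By Asplund's theorem, the affine members of $\mathcal F(W)$ belong to the class. Inequality (8) with $R=\mu$ and $R'=\Lambda/4$ gives $g_W(0)\le C(\mu/\Lambda)^{\alpha(\pi/n)}$. Now apply Theorem 4.3. ∎

*Corollary 5.2.* Let $v=(v_1,v_2)$ be a unit vector and $\xi=v^*F'v$. Then $\mu\le\operatorname{Re}\xi\le\Lambda$ and
$$|\operatorname{Im}\xi|\le2|\nabla^2_{yx}f\,v_1|\le2\sqrt{\ell(\operatorname{Re}\xi+\ell)} .$$
The outer inequalities define a convex set $W$ with $L\le4\Lambda$. For $t\ge4\ell$ we have $\operatorname{Re}\xi-\mu+t\ge(\operatorname{Re}\xi+\ell)+t/2$. The inequality between arithmetic and geometric means then gives $\theta_W(t)\le\sqrt{2\ell/t}$.

Use $\alpha\le1$ for $t\le4\ell$, and $\alpha\le\frac12+\theta_W(t)/\pi$ for larger $t$. This yields $I(W)\le C\sqrt{\Lambda\ell}/\mu$, and Theorem 4.2 applies. ∎

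*Corollary 5.3.* Let $z$ be the zero of $F+\frac\sigma4(\cdot-w)$. This operator lies in $\mathcal F(W+\sigma/4)$; let $\kappa'$ be the condition number of that set. We have
$$|w-w^*|\ge\tfrac4\sigma|F(z)|-|z-w^*|\ge3|z-w^*| .$$
Theorem 4.2 with accuracy $1/(16\kappa')$ finds $w'$ with $|w'-z|\le\frac18|w-z|\le\frac16|w-w^*|$. The factor $\log(32\kappa')$ is absorbed into $E(\kappa')^C$. Therefore $|w'-w^*|\le\frac12|w-w^*|$. ∎
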